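\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{tikz}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Optimal Spectrum Contracts For Monotone Buyer Types: An Area Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we revisit the contract design problem of Sheng and Liu, in which a license holder sells unreliable spectrum to a buyer of one of $K$ private types. Their main result is a linear-time algorithm for an optimal set of contracts. It applies when the seller may offer $K$ contracts and the types are monotone, meaning that a buyer with a better channel can use at least as much bandwidth. We give a short, self-contained proof of this result. Each type is assigned a rectangle, and we show that the optimal expected profit is the area of the union of these rectangles. The proof needs neither equal-cost lines nor any structural property of an optimal solution. It also shows that one subscript in the arXiv text of the algorithm must be corrected: we give three monotone types on which the printed version is not optimal.
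\end{abstract}

\section{Introduction}

A license holder with idle spectrum can earn money by admitting secondary users. The access it sells depends on the primary traffic and may fail, so its worth differs from one buyer to the next, and the seller does not know which buyer it faces. Sheng and Liu \cite{SL} model this situation by letting the seller post several contracts, which the buyer weighs against guaranteed service from a reference market. Their main result is that, for $K$ buyer types obeying a monotonicity condition and a seller allowed $K$ contracts, an optimal set of contracts can be computed in $O(K)$ steps.

The argument in \cite{SL} passes through acceptance regions, a four-branch formula for equal-cost lines, and two comparison theorems for these lines, each with three cases. It then shows that optimal quantities are ordered and bounded, finds the best prices for given quantities, and maximizes the resulting linear function by pooling adjacent types. In this paper we bound the profit of an arbitrary set of contracts directly by the area of a staircase, and then check that the algorithm earns this area.

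The closest work outside \cite{SL} is on nonlinear pricing. Accounting for profit one unit of quantity at a time is the demand profile, or inverse allocation, method of Goldman, Leland and Sibley \cite{GLS}, Wilson \cite{Wilson}, and N\"oldeke and Samuelson \cite{NS}. Our staircase is an instance of that idea. Recently Augias \cite{Augias} related the method to ironing \cite{Myerson}, and Yang \cite{YangF} gave conditions for its validity, both for continuously distributed types. Yang \cite{YangC} also proved a general theorem on when it is enough to keep higher types from imitating lower ones; our upper bound likewise uses only those constraints. The valuations that arise here, linear up to a cap, are studied by Devanur, Haghpanah and Psomas \cite{DHP} under a concavity assumption on revenue. None of these results, and no lemma of \cite{SL}, is assumed in our proofs.

This paper contributes the following.
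\begin{enumerate}
\item We prove an upper bound on profit by looking only at the types where the profit sets a new record. The useful quantities of those types increase automatically, so no lemma on the form of an optimal solution is needed.
\item For monotone types and $K$ allowed contracts we show that the bound is attained. This proves the main result of \cite{SL} and gives the optimal profit in closed form.
\item We show that the algorithm proved optimal is that of \cite{SL} with one subscript corrected, and that the correction cannot be omitted. All references to the text and numbering of \cite{SL} are to its arXiv version.
\end{enumerate}

Section \ref{sec:model} recalls the model, and Section \ref{sec:single} computes what a contract is worth to one buyer. Section \ref{sec:private} proves the main theorem. We compare proofs in Section \ref{sec:discussion} and work an example in Section \ref{sec:example}.

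\section{Model and Assumptions}\label{sec:model}

The model is that of \cite{SL}. A {\em contract} is a pair $(x,p)$ of nonnegative numbers: the buyer receives $x$ units of secondary bandwidth and pays $t=xp$. The seller has unit cost $c\ge0$ and earns $t-cx$. Rejecting every offer is identified with the contract $(0,0)$, which is always available.

A buyer of {\em type} $(q,\epsilon,b)$ has traffic $q$ and tolerates an expected loss $\epsilon$, where $0\le\epsilon\le q$. The state of its secondary channel is a random variable $B\in\{0,1\}$ with $P(B=1)=b$. The buyer can add $y$ units of guaranteed service at price $1$ each, so the cost of a contract to the buyer is
\[
C(x,p)=xp+\min\{y\ge0: E[(q-y-xB)^+]\le\epsilon\}.
\]

There are $K$ types $(q_i,\epsilon_i,b_i)$, and type $i$ occurs with probability $r_i>0$. The seller posts at most $M$ contracts and seeks the largest expected profit. The buyer takes an available contract of least cost. As in \cite{SL}, the seller decides ties.

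We assume $b_i>c$ for every $i$. A type with $b_i\le c$ accepts no profitable contract (trivially if $b_i=0$, and by Lemma \ref{lem:value} otherwise), and such types are excluded in \cite{SL} too. That paper also requires $p>c$ of every posted contract. Our contracts will satisfy this, and our upper bound does not need it.

\section{Value of a contract for a single buyer type}\label{sec:single}

All that we need to know about a buyer is contained in one formula.

\begin{lemma}\label{lem:value}
For a type $(q,\epsilon,b)$ with $b>0$, let
\[
x^*=\min\Big\{\frac{q-\epsilon}{b},\frac{\epsilon}{1-b}\Big\},\qquad v(x)=b\min\{x,x^*\},
\]
where $\epsilon/(1-b)$ is read as $\infty$ if $b=1$. Then
\[
C(x,p)=q-\epsilon-\big(v(x)-xp\big).
\]
\end{lemma}

\begin{proof}
Put $a=q-y$. The expected loss is
\[
b(a-x)^++(1-b)a^+=\max\{0,\,(1-b)a,\,a-bx\},
\]
the three entries being the values for $a\le0$, $0\le a\le x$ and $a\ge x$. The least $y\ge0$ that makes all three at most $\epsilon$ is
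\[
\max\Big\{0,\;q-\frac{\epsilon}{1-b},\;q-\epsilon-bx\Big\}=q-\epsilon-v(x).\qedhere
\]
\end{proof}

Thus type $i$ chooses a contract that maximizes its {\em saving} $v_i(x)-t$, where $v_i(x)=b_i\min\{x,x_i^*\}$.

\section{Private channel condition}\label{sec:private}

We now turn to $K$ types whose channel conditions may differ.

\begin{definition}
The types satisfy the monotonicity condition (MC) if they are indexed so that
\[
b_1\le\dots\le b_K\quad\text{and}\quad x_1^*\le\dots\le x_K^*.
\]
\end{definition}

The condition in \cite{SL} is that $b_i\le b_j$ implies $x_i^*\le x_j^*$, with the types sorted by $b_i$. It implies the one above. Define
\[
S_i=\sum_{j\ge i}r_j,\quad h_i=(b_i-c)S_i,\quad Q_i=(0,x_i^*]\times(0,h_i].
\]
The area of the rectangle $Q_i$ is the expected profit from selling the single contract $(x_i^*,b_i)$ to types $i,\dots,K$. Let $A$ be the area of the staircase $Q=Q_1\cup\dots\cup Q_K$ (Figure \ref{fig:stair}). When the $x_i^*$ are nondecreasing and $x_0^*=0$,
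\begin{equation}\label{eq:area}
A=\sum_{k=1}^K(x_k^*-x_{k-1}^*)\max_{j\ge k}h_j.
\end{equation}

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=1.6cm,y=0.75cm]
\fill[gray!20] (0,0)--(0,3)--(1,3)--(1,2)--(3,2)--(3,0)--cycle;
\draw (0,0) rectangle (1,3);
\draw (0,0) rectangle (3,2);
\draw[dashed] (0,0) rectangle (2,1);
\draw[->] (0,0)--(3.4,0);
\draw[->] (0,0)--(0,3.5);
\node[below] at (1,0) {$x_1^*$};
\node[below] at (2,0) {$x_2^*$};
\node[below] at (3,0) {$x_3^*$};
\node[left] at (0,3) {$h_1$};
\node[left] at (0,1) {$h_2$};
\node[left] at (0,2) {$h_3$};
\end{tikzpicture}
\caption{The staircase $Q$ for three monotone types. The algorithm marks types 1 and 3, and type 2 shares the contract of type 1.}
\label{fig:stair}
\end{figure}

\subsection{An upper bound on the profit}

\begin{lemma}\label{lem:upper}
If $x_1^*\le\dots\le x_K^*$, no finite set of contracts has expected profit greater than $A$.
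\end{lemma}

\begin{proof}
Suppose type $i$ takes $x_i$ units and pays $t_i$. Let $z_i=\min\{x_i,x_i^*\}$ be the amount useful to it, and let $u_i=t_i-cz_i$. Since $c\ge0$, the profit from type $i$ is at most $u_i$. Let index $0$ stand for rejection, with $x_0=t_0=z_0=u_0=0$.

For $0\le j<i$ we have $x_j^*\le x_i^*$, and hence $v_i(x_j)\ge b_iz_j$. Type $i$ could have taken contract $j$, so $b_iz_i-t_i\ge b_iz_j-t_j$. Equivalently,
\begin{equation}\label{eq:key}
u_i-u_j\le(b_i-c)(z_i-z_j).
\end{equation}

Call $i$ a {\em record} if $u_i>u_j$ for all $0\le j<i$, and list the records as $0=i_0<i_1<\dots<i_n$. Each $u_i$ is at most the value at the last record up to $i$, that is,
\[
u_i\le\sum_{k\ge1:\;i_k\le i}(u_{i_k}-u_{i_{k-1}}).
\]
Averaging over $i$ and applying (\ref{eq:key}) gives
\begin{align*}
\sum_{i=1}^K r_iu_i&\le\sum_{k=1}^nS_{i_k}(u_{i_k}-u_{i_{k-1}})\\
&\le\sum_{k=1}^nh_{i_k}(z_{i_k}-z_{i_{k-1}}).
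\end{align*}
Along the records $u$ increases, so $z$ increases too, by (\ref{eq:key}) and $b_i>c$. The last sum is therefore the total area of the disjoint strips $(z_{i_{k-1}},z_{i_k}]\times(0,h_{i_k}]$. The $k$th strip lies in $Q_{i_k}$, so this area is at most $A$.
\end{proof}

\subsection{Prices for given quantities}

To reach the bound we make each type indifferent between its own contract and the preceding one. This is the pricing rule of \cite[Theorem 10]{SL}, and it is verified by the usual single-crossing argument (see, e.g., \cite{MR}).

\begin{lemma}\label{lem:price}
Assume the MC. Given $0=x_0\le x_1\le\dots\le x_K$, charge $t_i$ for $x_i$ units, where $t_0=0$ and
\begin{equation}\label{eq:price}
t_i=t_{i-1}+v_i(x_i)-v_i(x_{i-1}).
\end{equation}
Then contract $i$ is a best choice for type $i$ among contracts $0,\dots,K$, for every $i$. Any other payments $t_i'$ with this property and $t_0'=0$ satisfy $t_i'\le t_i$.
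\end{lemma}

\begin{proof}
The slope of $v_i$ is $b_i$ before $x_i^*$ and $0$ after it, so by the MC it is nondecreasing in $i$. When type $i$ moves from contract $k-1$ to contract $k$, its saving changes by $\int_{x_{k-1}}^{x_k}(v_i'-v_k')$. This is nonnegative for $k\le i$ and nonpositive for $k>i$, so the saving peaks at contract $i$. For the second claim, comparing contracts $i$ and $i-1$ for type $i$ gives $t_i'-t_{i-1}'\le t_i-t_{i-1}$, and we sum these inequalities.
\end{proof}

\subsection{The optimal set of contracts}

The following algorithm reads the quantities off the staircase.

\smallskip
\noindent{\bf Step 1.} For $i=K,\dots,1$, compute $S_i$ and $h_i$, and {\em mark} $i$ if $h_i>h_j$ for all $j>i$. In particular $K$ is marked.

\smallskip
\noindent{\bf Step 2.} Set $x_0=t_0=0$. For $i=1,\dots,K$, set $x_i=x_i^*$ if $i$ is marked and $x_i=x_{i-1}$ otherwise, and set $t_i=t_{i-1}+b_i(x_i-x_{i-1})$.

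\smallskip
\noindent{\bf Step 3.} Post the contracts $(x_i,t_i/x_i)$ for which $x_i>0$.

\begin{theorem}\label{thm:main}
In the model of Section \ref{sec:model}, assume the MC and $M\ge K$. The algorithm takes $O(K)$ arithmetic operations, posts only prices $p>c$, and maximizes the seller's expected profit. The maximum is the area $A$ in (\ref{eq:area}).
\end{theorem}

\begin{proof}
Step 1 needs only a running sum and a running maximum, so the work is $O(K)$. Since the $x_i^*$ are nondecreasing, Step 2 gives $x_{i-1}\le x_i\le x_i^*$. Hence $t_i\ge b_1x_i$, so every posted price exceeds $c$. Also the payments are those of (\ref{eq:price}), so by Lemma \ref{lem:price} type $i$ takes contract $i$. The expected profit is
\begin{equation}\label{eq:profit}
\sum_{i}r_i\sum_{k\le i}(b_k-c)(x_k-x_{k-1})=\sum_{k}h_k(x_k-x_{k-1}).
\end{equation}
This is the total area of the strips $(x_{k-1},x_k]\times(0,h_k]$. By Lemma \ref{lem:upper}, it remains to show that these strips cover $Q$.

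Take $(s,h)\in Q$, and let $m$ be the last index with $(s,h)\in Q_m$. Every $j>m$ has $x_j^*\ge s$, and therefore $h_j<h\le h_m$. So $m$ is marked and $s\le x_m^*=x_m$. Choose $k\le m$ with $x_{k-1}<s\le x_k$. Since $x_k\ne x_{k-1}$, the index $k$ is marked, and so $h_k\ge h_m\ge h$. Thus $(s,h)$ lies in the $k$th strip.
\end{proof}

\subsection{Agreement with the original algorithm}\label{sec:agree}

The algorithm of \cite[Section V-B]{SL} starts with $x_K=x_K^*$ and a pointer $LD=K$, and visits $i=K-1,\dots,1$. Whenever a test value $\pi$ is positive, it sets $x_j=x_i^*$ for $i\le j<LD$ and then sets $LD=i$. Quantities still unset at the end are $0$, and prices are given by (\ref{eq:price}).

The test is meant to measure the gain from raising $x_i,\dots,x_{LD-1}$ together. By (\ref{eq:profit}) the gain per unit is $h_i-h_{LD}$, that is,
\begin{equation}\label{eq:test}
\pi=(b_i-c)\sum_{j=i}^{LD-1}r_j-(b_{LD}-b_i)\sum_{j=LD}^Kr_j.
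\end{equation}
With this test the pointer tracks a running maximum: $h_{LD}=\max_{j>i}h_j$ when $i$ is visited. So $\pi>0$ exactly when $i$ is marked, the two algorithms have the same output, and Theorem \ref{thm:main} applies to both.

The text of \cite{SL} has $b_{i+1}$ where (\ref{eq:test}) has $b_{LD}$. The two tests agree when $LD=i+1$, but Section \ref{sec:example} shows that the printed one can otherwise lose profit.

\section{Discussion}\label{sec:discussion}

\paragraph{Comparing to earlier proofs}
Lemma \ref{lem:value} replaces the acceptance regions and equal-cost lines of \cite[Theorems 1 and 3]{SL}, and the remark on slopes in Lemma \ref{lem:price} replaces the case analysis of \cite[Theorems 8 and 9]{SL}. These savings come from putting the problem in standard screening form. The standard argument would still have to reduce to $x_i\le x_i^*$ and to ordered quantities, as in \cite[Lemmas 6 and 7]{SL}. This takes some care, because single crossing is not strict where the valuations are flat. It would then eliminate the payments and solve a constrained problem in the quantities, by pooling, by ironing, or by inverting the allocation as in \cite{NS,Augias}. Lemma \ref{lem:upper} avoids these reductions. It takes any set of contracts as it stands and uses only inequality (\ref{eq:key}).

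\paragraph{Common channel condition}
If all $b_i$ equal $b$, sorting by $x_i^*$ gives the MC as we have defined it. The $h_i$ then decrease strictly, every type is marked, and the algorithm offers type $i$ the contract $(x_i^*,b)$. So Theorem \ref{thm:main} also yields the optimal contracts of \cite{SL} for a single type, and for a common channel condition with $M=K$. We do not treat the separate results of \cite{SL} for $M<K$ or for two types that violate the MC.

\paragraph{Where monotonicity is used}
Lemma \ref{lem:upper} does not use the order of the $b_i$. It therefore bounds the profit for arbitrary types with $b_i>c$, once they are sorted by $x_i^*$. The order of the $b_i$ is needed in Lemma \ref{lem:price}, to make each type choose the contract intended for it.

\section{Numerical Example}\label{sec:example}

Let $c=0$ and take three equally likely types with $\epsilon_i=2$,
\[
(q_i)=(2.2,\,2.6,\,4.7),\qquad (b_i)=(0.2,\,0.3,\,0.9).
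\]
Then $(x_i^*)=(1,2,3)$, so the MC holds, also in the form stated in \cite{SL}. The heights are $(h_i)=(0.2,0.2,0.3)$. Only type 3 is marked, and the optimal set is the single contract $(3,0.9)$, with expected profit $A=0.9$.

At $i=2$ both versions of the test in Section \ref{sec:agree} give $\pi=-0.1$, so $LD$ stays at $3$. At $i=1$ the test (\ref{eq:test}) gives $(0.4-0.7)/3=-0.1$, whereas the printed test gives $(0.4-0.1)/3=0.1$. The printed algorithm therefore returns quantities $(1,1,3)$ and payments $(0.2,0.2,2)$, for an expected profit of only $0.8$.

\section{Conclusion}

For monotone buyer types and a seller who may post one contract per type, the optimal expected profit in the model of Sheng and Liu is the area of a union of rectangles. The profit of any set of contracts is bounded by the area of disjoint strips inside this union. The strips produced by their linear-time algorithm, with one subscript corrected, cover it.

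\end{document}
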